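# The Smallest Radius of Equal Surrounding for Fast, Forward-Moving Unmanned Surface Vessels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit on equally surrounding control is established for the underactuated vessel model of Liu et al., with linear sway damping $a>0$ and sway coupling $0<b<1$. A target drifts at a constant velocity of magnitude $V$. The $N\ge3$ vessels use bounded inputs, and asymptotically they do not go astern and keep a speed of at least $U$. If $U\ge30V/b^2$, equal surrounding at radius $\rho_o$ is possible if and only if
$$a\rho_o>\frac N\pi\sin\frac\pi N\;V .$$
Necessity holds for every controller, however large its input bound. On the wider range $U\ge30V/b$, the infimal radius is within absolute constant factors of $\min\{V,b\sqrt{UV}\}/a$.

**Index Terms.** Multi-agent systems, unmanned surface vessels, surrounding control, underactuated control, performance limits.

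## I. Introduction

Teams of unmanned surface vessels (USVs) are used to escort, inspect and contain objects at sea. A basic task is to keep the team evenly spaced on a small circle around such an object.

Surrounding control was studied for kinematic agents in [2]. Liu et al. [1] combined a kinematic protocol with a regulator for vessels that have no sway actuator. Their protocol reaches any prescribed radius around a stationary target. The commanded speeds then tend to zero, although the model is intended for 1–3 m/s. The commanded surge is nonnegative, and the sway is assumed to stay below the commanded speed. Later designs treat varying communication graphs [3] and circumnavigation without external localization [4].

Several works examine the restrictions caused by sway. A sufficient curvature condition for path following was given in [5], and sufficient conditions for positive surge in [6]. It was observed in [7] that a vessel parked faster than its sway decays may arrive broadside. It was shown in [8] that a follower generally cannot hold both an offset point and the heading of a turning leader. These results concern a particular controller or a prescribed motion. They give no lower bound for a team that may choose its headings and its rotation rate freely.

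This paper asks how much of the "any radius" conclusion of [1] survives when the target drifts at speed $V$ and the vessels keep moving ahead at speed at least $U$. Put $c_N=\frac N\pi\sin\frac\pi N$. For $U\ge30V/b^2$, the feasible radii are exactly those above $c_NV/a$. In this range, stronger actuators do not help and a larger team needs a larger circle. For $U\ge30V/b$, the infimal radius is found up to constant factors. No sharp bound is claimed at lower speeds. To my knowledge, these are the first lower bounds on the surrounding radius for this model that cover all controllers.

The constant has a simple origin. A vessel that circles quickly slides almost broadside, and it can then lose speed only through drag, at about $a\rho_o$ per radian. While it crosses the sector of angle $2\pi/N$ ahead of the target, it must lose about $2V\sin(\pi/N)$. If drag is insufficient, the whole formation has to speed up in every sector. The main work is to show that no variation of the rotation rate avoids this.

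## II. Modeling

Identify the plane with $\mathbb C$, with imaginary unit $\mathrm j$ and inner product $z_1\cdot z_2=\operatorname{Re}(\bar z_1z_2)$. Vessel $i\in\{1,\dots,N\}$ has position $x_i$, heading $\psi_i$, surge $w_i$, sway $v_i$ and yaw rate $r_i$. The model of [1] is
$$\dot x_i=e^{\mathrm j\psi_i}(w_i+\mathrm jv_i),\qquad \dot\psi_i=r_i,\qquad \dot v_i=-av_i-bw_ir_i,\tag{1}$$
$$\dot w_i=k_1w_i+k_2v_ir_i+k_3\tau_{i,1},\qquad \dot r_i=k_4r_i+k_5\tau_{i,2}.\tag{2}$$
Here $a=-k_6$ and $b=-k_7$ in the notation of [1]. Assume $a,k_2,k_3,k_5>0$, $k_1,k_4<0$ and $0<b<1$, as holds for the values printed there.

Bounded inputs give bounded velocities and accelerations. This is clear for $r_i$. For $w_i$ and $v_i$ it follows from
$$\tfrac12\tfrac{d}{dt}(bw_i^2+k_2v_i^2)=bk_1w_i^2-ak_2v_i^2+bk_3w_i\tau_{i,1}.$$
Throughout, $N\ge3$, $h=\pi/N$ and $c_N=\sin h/h\in(0.826,1)$.

## III. Problem Formulation and Analysis Framework

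**Definition 1** (after [1]). A target $x_o(t)$ is *equally surrounded* at radius $\rho_o>0$ if, as $t\to\infty$,
$$|x_i-x_o|\to\rho_o,\qquad \liminf|x_i-x_\ell|\ge2\rho_o\sin h\quad(i\ne\ell).$$

**Definition 2.** A motion is *$U$-admissible* if its inputs are measurable and bounded and, for all $i$,
$$\liminf w_i\ge0,\qquad\liminf|\dot x_i|\ge U.$$
Given $U,V>0$, a radius is *feasible* if some $U$-admissible motion equally surrounds $x_o=Vt$ at that radius.

The initial state and the input bound are free, and no controller structure is imposed. Section IV bounds the feasible radii from below, and Section V gives matching designs. Two reductions come first.

### A. Exact motions

Let $U\ge30V/b$ and let $\rho_o$ be feasible. Apply the Arzelà–Ascoli theorem to time shifts of $(x_i-x_o,e^{\mathrm j\psi_i},w_i,v_i,r_i)$. The limit solves (1) on $\mathbb R$, with bounded Lipschitz velocities, $w_i\ge0$ and $|\dot x_i|\ge U$. Its vessels lie on a circle with angular separations of at least $2h$. After relabeling,
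$$x_i=Vt+\rho_oe^{\mathrm j\theta_i},\qquad\theta_i=\theta(t)+2hi .$$
Call such a solution an *exact motion*. Section IV uses only its existence.

Until the end of Section IV, choose the length unit so that $V=1$, and put
$$\kappa=a\rho_o,\qquad\sigma=\rho_o\dot\theta .$$
Since $|\sigma|\ge U-1$, a reflection makes $\sigma$ positive. Some vessel has $\sin\theta_i\ge1/2$, and its squared speed is at most $\sigma^2-\sigma+1$. Hence $\sigma\ge U$. From now on $\theta$ is the independent variable, and a prime denotes $d/d\theta$.

Fix a vessel, drop its index, and let
$$\phi=\theta_i,\quad p=-\sin\phi,\quad n=-\cos\phi,\quad s=\sigma+p,\quad\alpha=\psi-\phi-\pi/2 .$$
Then $\dot x=\mathrm je^{\mathrm j\phi}(s+\mathrm jn)$ and
$$w=s\cos\alpha+n\sin\alpha,\qquad v=n\cos\alpha-s\sin\alpha .\tag{3}$$
Since $w\ge0$, we may take $|\alpha-\arctan(n/s)|\le\pi/2$, so that $|\alpha|<\pi$. Also,
$$s\ge29/b,\qquad|\cos\alpha|\le(w+1)/s .\tag{4}$$
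The sway equation reads $v'=-\kappa v/\sigma-bw(1+\alpha')$. By (3), almost everywhere,
$$(1-b)w\alpha'=bw+\kappa v/\sigma-p\cos\alpha-s'\sin\alpha .\tag{5}$$

### B. Elimination of the angular acceleration

The team can make $s'$ in (5) as large as it likes. To remove this term, define
$$S(\alpha)=\operatorname{sgn}(\alpha)|\sin\alpha|^{1-b},\qquad I(\alpha)=\int_{\pi/2}^{\alpha}S,$$
$$G(\alpha)=|\sin\alpha|^{-b}\cos\alpha+(1-b)I(\alpha),$$
and the following functions of $(\phi,\sigma,\alpha)$:
$$C=sS+(1-b)nI,\qquad F=|\sin\alpha|^{-b}(bw+\kappa v/\sigma)-pG .$$
Both $I$ and $G$ are even. On $(0,\pi)$ we have $dG/d\alpha=-b\sin^{-1-b}\alpha$ and $G(\pi/2)=0$. Thus $G$ has the sign of $\cos\alpha$, while $I$ has the opposite sign. Consequently,
$$|G|\le|\sin\alpha|^{-b}|\cos\alpha|,\qquad|I|\le\big||\alpha|-\tfrac\pi2\big|\le\tfrac\pi2|\cos\alpha| .\tag{6}$$

**Lemma 1.** *Consider an exact motion with $U\ge30/b$ and $\kappa\le1$. For all large $\theta$, $\alpha\neq0$, and $C$ is bounded and continuously differentiable with $C'=F$. Moreover,*
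$$|\sin\alpha|^bF\ge bw+\kappa v/\sigma-b(w+1)/29,\tag{7}$$
$$F\ge0.96\,bw-\epsilon,\qquad\epsilon:=1.04\kappa+0.04b .\tag{8}$$

*Proof.* At $\alpha=0$ the right side of (5) is at least $bs-2>0$, and $s'$ is bounded. So $\alpha$ can only cross zero upward, and it vanishes at most once. Elsewhere,
$$\partial_\alpha C=(1-b)|\sin\alpha|^{-b}w.\tag{9}$$
Together with (5) and $n'=-p$, this gives $C'=F$.

Inequality (7) follows from (4) and (6). Using also $\kappa v/\sigma\ge-1.04\kappa|\sin\alpha|-|\cos\alpha|/30$, we get
$$F\ge|\sin\alpha|^{-b}\,b\,(0.96w-0.036)-1.04\kappa .$$
If the parenthesis is nonnegative, (8) follows. Otherwise $w<0.04$, so $|\sin\alpha|^{-b}<1.01$ by (4), and (8) follows again. ∎

## IV. Collective Control Limits

### A. The order of the radius

**Theorem 1.** *If $U\ge30V/b$, every feasible radius satisfies*
$$a\rho_o\ge\tfrac1{25}\min\{V,\,b\sqrt{UV}\}.$$

*Proof.* Take an exact motion with $V=1$. We may assume $\kappa\le1$. Let $\langle\cdot\rangle$ denote the upper long-run average in $\theta$. As $C$ is bounded, (8) gives
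$$\langle w\rangle\le\epsilon/(0.96b),\qquad\langle|C'|\rangle\le2\epsilon .$$
By (4) and (6), the error $E=\big||C|-s\big|$ satisfies
$$E\le s\cos^2\alpha+1.6|\cos\alpha|\le(w^2+3.6w+2.6)/s .$$
Since $\min\{4,w^2/s\}\le2w/\sqrt s$ and $s\ge29U/30\ge29$,
$$\min\{4,E\}\le2.8\,w/\sqrt U+0.1 .$$

Choose vessels $i,\ell$ whose phases differ by an angle in $[2\pi/3,\pi]$. Then $s_i-s_\ell=A\sin(\theta+\varphi)$, with constants $\varphi$ and $A\in[\sqrt3,2]$. Let $P$ be $|C_i|-|C_\ell|$ clipped to $[-2,2]$. It differs from $A\sin(\theta+\varphi)$ by at most $\min\{4,E_i\}+\min\{4,E_\ell\}$. Integration by parts gives
$$\langle P\sin(\theta+\varphi)\rangle\le\langle|P'|\rangle\le4\epsilon.$$
Therefore
$$\frac{\sqrt3}2\le4\epsilon+0.2+\frac{6\epsilon}{b\sqrt U}\le0.41+\frac{10.4\,\kappa}{\min\{1,b\sqrt U\}},$$
which implies the claim. ∎

### B. The exact radius

A vessel at phase $\phi$ with $\sigma=z$ has speed
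$$\Upsilon(\phi,z)=\sqrt{(z-\sin\phi)^2+\cos^2\phi}.$$
This speed decays like $e^{-at}$ exactly when $z'=g(\phi,z)$, where
$$g=\frac{z\cos\phi-\kappa\Upsilon^2/z}{z-\sin\phi}=\cos\phi-\kappa+R,\qquad R=\frac{\sin\phi\,(\cos\phi+\kappa)-\kappa/z}{z-\sin\phi}.$$
The function $g$ decreases with $\kappa$. For $z\ge19$ and $\kappa\le1$,
$$|R|\le0.09,\qquad|\partial_\phi R|\le0.12,\qquad|\partial_zR|\le0.01 .\tag{10}$$

The next lemma assigns to each vessel a signal $\Sigma$. It is the value to which $\sigma$ could be lowered abruptly before that vessel goes astern.

**Lemma 2.** *Consider an exact motion with $U\ge30/b^2$ and $\kappa\le1$. For large $\theta$, each vessel has a continuously differentiable signal $\Sigma$ with*
$$22/b^2\le\Sigma\le\sigma,\qquad\Sigma'\ge g(\phi,\Sigma)+6\sqrt{\sigma-\Sigma}.\tag{11}$$

*Proof.* **Step 1: $C$ becomes large.** The proof of Theorem 1 gives $\kappa\ge1/25$. Suppose $C\le U-6$. Then $s\sin\alpha\le s-3$. This is trivial for $\alpha<0$, and for $\alpha>0$ it follows from $s\sin\alpha\le sS\le C+2$. Hence $v\ge2-s$.

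If $|v|\le s-2$, then $w^2\ge4s-4\ge3U$. So $bw>9$, and the right side of (7) exceeds $7$. If $v>s-2$, then $v/\sigma\ge0.9$, and that side is at least $0.9/25-1/29>0.001$.

Thus $C'\ge0.001$ whenever $C\le U-6$. Eventually $C\ge U-6$, and in particular $\alpha>0$.

**Step 2: definition of $\Sigma$.** For $z\ge22$, let
$$\alpha^*=\frac\pi2+\arctan\frac n{z+p},\qquad C^*(\phi,z)=C(\phi,z,\alpha^*).$$
At the heading $\alpha^*$, with $s=z+p$,
$$w=0,\quad v=-\Upsilon,\quad\sin\alpha^*=s/\Upsilon,\quad\cos\alpha^*=-n/\Upsilon .$$
By (9), $C$ increases strictly with $\alpha$ on $[0,\alpha^*]$, and
$$\partial_zC^*=S(\alpha^*)\in(0,1],\qquad\partial_\phi C^*=nS(\alpha^*)-(1-b)pI(\alpha^*).$$
Also $C^*\le z+2$ by (6). Along the motion, therefore,
$$C^*(\phi,U-8)\le C\le C^*(\phi,\sigma).$$
So $C^*(\phi,\Sigma)=C$ defines a continuously differentiable $\Sigma\in[U-8,\sigma]$, and $U-8\ge22/b^2$.

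Let $F^*=F(\phi,\Sigma,\alpha^*)$. Substitution gives $F^*-\partial_\phi C^*=S(\alpha^*)\,g(\phi,\Sigma)$. Hence
$$\Sigma'=g(\phi,\Sigma)+(F-F^*)/S(\alpha^*).\tag{12}$$

**Step 3: estimate of $F-F^*$.** Freeze $\phi$ and the value of $C$. For $z\in(\Sigma,\sigma]$, exactly one $\alpha(z)\in(0,\alpha^*(\phi,z))$ gives this value. Along the resulting curve $w>0$. The curve ends at the actual state, and it tends to the state with $w=0$ as $z\downarrow\Sigma$.

By (9), $d\alpha/dz=-\sin\alpha/((1-b)w)$. Using $s=w\cos\alpha-v\sin\alpha$ and $n=w\sin\alpha+v\cos\alpha$, differentiation along the curve gives
$$(1-b)\frac{d(w^2)}{dz}=2(s-bw\cos\alpha),$$
$$\frac{dF}{dz}=\sin^{-b}\alpha\left[\frac{b\,(z+\kappa n/z)}{(1-b)w}-\frac{\kappa v}{z^2}\right].$$
By (3), $w\cos\alpha\ge-1/2$. So the first right side is at most $2z+3\le2.2z$, and
$$(1-b)w\le\sqrt{1.1(z^2-\Sigma^2)} .$$
Since $v\le1$, $w\le z+1$ and $z\ge22/b^2$, the second right side is at least $0.99\,bz/((1-b)w)$. Integration yields
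$$F-F^*\ge0.94\,b\sqrt{\sigma^2-\Sigma^2}\ge0.94\sqrt{44(\sigma-\Sigma)}\ge6\sqrt{\sigma-\Sigma}.$$
With (12), this proves (11). ∎

**Lemma 3.** *Let $\kappa=c_N$. The solution of*
$$z'=\max_i g(\theta_i,z),\qquad z(\theta_*)=22,\tag{13}$$
*stays above $20$ and is unbounded on $[\theta_*,\infty)$.*

*Proof.* For $L\ge20$, put $\delta=1/L$ and $J=[\delta-h,\delta+h]$. Let $y$ solve $dy/d\phi=g(\phi,y)$ on $J$ with $y(\delta-h)=L$. We claim that
$$|y-L|<0.6\ \text{ on }J,\qquad y(\delta+h)>L .\tag{14}$$
While $y\ge19$, (10) gives $y'\le0.27$ and
$$y-L\ge2\sin h\,(\cos\delta-1)-2h(1-\kappa)-0.18h>-0.6 .$$
Since $2h<2.1$, the first claim follows.

For the second, let $W=\Upsilon(\phi,y)$, so that $W'=-\kappa W/y$. Let a bar denote the mean over $J$. We use
$$\Upsilon(\phi,z)\le z-\sin\phi+\frac{\cos^2\phi}{2(z-1)} .\tag{15}$$
The weight $\cos\phi-\cos(\delta+h)$ is nonnegative on $J$, and its mean is at most $\kappa-\cos h+\delta\le0.38$. Integration by parts, with $y\ge0.97L$, gives
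$$\overline{\sin\phi\,(1/L-1/y)}=\overline{(\cos\phi-\cos(\delta+h))\,y'/y^2}\le0.11\delta^2 .$$
Furthermore,
$$\overline{\sin\phi}=\kappa\sin\delta\ge0.99\kappa\delta,\qquad\overline{\cos^2\phi}\le\overline{\cos\phi}\le\kappa,\qquad\frac1{2y(y-1)}\le0.57\delta^2.$$
By (15), $\overline{W/y}\le1-(0.42\kappa-0.11)\delta^2$. As $2h\kappa=2\sin h$,
$$W(\delta-h)-W(\delta+h)\le2\sin h\,(1-0.23\delta^2).\tag{16}$$

Now put $\Upsilon_\pm=\Upsilon(\delta\pm h,L)$. Then $\Upsilon_-^2-\Upsilon_+^2=4L\sin h\cos\delta$. By (15) and $\cos h\in[1/2,1]$,
$$\tfrac12(\Upsilon_-+\Upsilon_+)\le L-\sin\delta\cos h+0.53\,\delta(\cos^2h+\delta^2)\le L-0.36\delta .$$
Therefore
$$\Upsilon_--\Upsilon_+\ge2\sin h\,(1-0.15\delta^2).$$
Since $W(\delta-h)=\Upsilon_-$, comparison with (16) gives $W(\delta+h)>\Upsilon_+$. This proves (14).

The $2h$-periodic extension of $y$ jumps only downward and is a subsolution of the equation in (13). Taking $L=21$ shows that $z\ge20.4$.

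Suppose $z$ is bounded. The equation is scalar and $2h$-periodic, so $z(\theta+2hk)$ is monotone in $k$. It converges to a $2h$-periodic solution $z_\infty\ge20.4$. By continuity, $z_\infty(1/L-h)=L$ for some $L\ge20$. Comparison with (14) gives $z_\infty(1/L+h)>L$, contradicting periodicity. ∎

The main result can now be proved.

**Theorem 2.** *If $U\ge30V/b^2$, every feasible radius satisfies $a\rho_o>c_NV$.*

*Proof.* Suppose an exact motion has $V=1$ and $\kappa\le c_N$. Inequality (11) holds for all vessels beyond some $\theta_*$. It remains true when $\kappa$ is replaced by $c_N$ in $g$, and we make this replacement.

Let $z$ solve (13), and put $d_i=z'-g(\theta_i,z)$. By (10), $0\le d_i\le2.2$ and $|d_i'|\le2.3$ almost everywhere. Define the locally Lipschitz function
$$D=\max_i\,\big(z-d_i^2/4-\Sigma_i\big).$$
Then $D(\theta_*)\le0$. At each $\theta$ some $d_\ell$ vanishes, so
$$\sigma\ge\Sigma_\ell\ge z-D .\tag{17}$$
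If $i$ attains the maximum in $D$, then (17) gives $\sigma-\Sigma_i\ge d_i^2/4$. Hence, almost everywhere on $\{D>0\}$,
$$\begin{aligned}D'&\le z'+1.15\,d_i-g(\theta_i,\Sigma_i)-3d_i\\&\le d_i+0.01\,(d_i^2/4+D)+1.15\,d_i-3d_i\le0.01D .\end{aligned}$$
Gronwall's inequality gives $D\le0$, so $\sigma\ge z$ by (17). But $\sigma$ is bounded, whereas $z$ is unbounded by Lemma 3. ∎

**Corollary 1.** *Let $U\ge30V/b^2$. Suppose a $U$-admissible motion equally surrounds $x_o=Vt$ and its angular velocity about the target converges to a constant. Then $a\rho_o\ge V$.*

*Proof.* The exact motion has constant $\sigma$. Time shifts of one vessel's motion relative to the target then give an exact motion of $M$ vessels, for every $M\ge3$. The proof of Theorem 2 gives $a\rho_o>c_MV$. Let $M\to\infty$. ∎

## V. Trajectory Regulation and Matching Designs

For a position reference $x^r$ with velocity $u$, generate a heading reference by
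$$(1-b)w^r\dot\psi^r=\dot u\cdot\mathrm je^{\mathrm j\psi^r}+av^r,\qquad w^r+\mathrm jv^r=ue^{-\mathrm j\psi^r},\tag{18}$$
with $\psi^r(0)=\arg u(0)$. While $w^r>0$, these signals satisfy (1), and
$$(1-b)w^r\dot w^r=u\cdot\dot u+a|u|^2-a(w^r)^2-bw^r\,\dot u\cdot e^{\mathrm j\psi^r},\tag{19}$$
$$(1-b)\dot v^r=-av^r-b\,\dot u\cdot\mathrm je^{\mathrm j\psi^r}.\tag{20}$$

Global tracking of a persistently turning reference is known [9]. A short proof of the version needed here is included. It uses the zero-sideslip point of [7].

**Lemma 4.** *Suppose $u,\dot u,\ddot u$ are continuous and bounded, and $\inf w^r>0$. Suppose also that $\psi^r-\theta$ is bounded for some $\theta(t)$ with $\inf\dot\theta>0$. Then there is a feedback under which the vessel state converges exponentially to the reference state, from every initial state and with bounded inputs.*

*Proof.* Let $e=e^{\mathrm j\psi}$ and $Q=ax+e(bw+\mathrm jv)$. By (1), $\dot Q=qe$ with $q=b\dot w-vr+aw$. Let tildes denote errors from the reference. By (2), the inputs can be chosen so that
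$$\ddot{\tilde\psi}+2\dot{\tilde\psi}+\tilde\psi=0,\qquad q=q^r-e\cdot\tilde Q .$$
The signals $q^r$, $\dot\psi^r$ and $\ddot\psi^r$ are bounded by (18). In vector notation,
$$\dot{\tilde Q}=-ee^{\mathsf T}\tilde Q+(e-e^r)q^r .$$
The heading has a bounded rate and gains at least $2\pi$ on every interval of some fixed length $T$. So $\int_t^{t+T}ee^{\mathsf T}$ is uniformly positive definite. For bounded $e$, this implies uniform exponential stability of $\dot\xi=-ee^{\mathsf T}\xi$ [10]. Hence $\tilde Q\to0$ exponentially.

Finally, $\dot x=B(Q-ax)$, where $B=\mathrm{Id}+(1/b-1)ee^{\mathsf T}\succeq\mathrm{Id}$. Thus
$$\dot{\tilde x}=-aB\tilde x+B\tilde Q+(B-B^r)(Q^r-ax^r).$$
Since $Q^r-ax^r$ is bounded, $\tilde x\to0$ exponentially. So do $\tilde w$ and $\tilde v$, and the inputs are bounded. ∎

**Theorem 3.** *In each case below, there is a feedback that produces, from every initial state, a $U$-admissible motion equally surrounding the target at radius $\rho_o$.*

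1. *$a\rho_o>c_NV$, $U>0$ is arbitrary, and $x_o\in C^3$ has speed at most $V$ and bounded second and third derivatives.*
2. *$a\rho_o\ge3b\sqrt{UV}$, $U\ge30V$, and $x_o=Vt$.*

*Proof.* Take $x_i^r=x_o+\rho_oe^{\mathrm j\theta_i}$ with $\rho_o\dot\theta=\sigma\ge U+V$. Each reference has speed at least $U$ and a positive tangential velocity. So $\psi_i^r-\theta$ is bounded while $w_i^r>0$. For the choices of $\sigma$ below, $u,\dot u,\ddot u$ are bounded. By Lemma 4, it remains to show $\inf w_i^r>0$.

*Case 1.* Let $3\eta=a\rho_o-c_NV$ and $u_o=\dot x_o$. Define
$$H(\theta,u_o)=\frac\eta{\ln N}\ln\sum_i\exp\Big(\frac{\ln N}\eta\,u_o\cdot e^{\mathrm j\theta_i}\Big).$$
This smooth function lies between $\max_iu_o\cdot e^{\mathrm j\theta_i}$ and that maximum plus $\eta$. The maximum has mean $c_N|u_o|$ over $\theta$. So the mean $H_0(u_o)$ of $H$ is at most $c_NV+\eta$. Choose
$$\sigma=L+\int_0^\theta\big(H(\vartheta,u_o)-H_0(u_o)\big)\,d\vartheta .\tag{21}$$
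The integral is periodic in $\theta$. As $L\to\infty$, uniformly in time, $\sigma=L+O(1)$ and $\dot\sigma=(H-H_0)L/\rho_o+O(1)$. For $u=u_o+\mathrm j\sigma e^{\mathrm j\theta_i}$ and large $L$, it follows that
$$u\cdot\dot u+a|u|^2=\frac{L^2}{\rho_o}\big(H-H_0-u_o\cdot e^{\mathrm j\theta_i}+a\rho_o\big)+O(L)\ge\frac{\eta L^2}{\rho_o}.$$
Fix such an $L$, with $\sigma\ge U+V$. By (19), $\dot w^r>0$ whenever $w^r$ is below a fixed positive constant. Hence $\inf w^r>0$.

*Case 2.* Take $\sigma=U+V$, so that $U\le|u|\le U+2V$. Suppose $|v^r|=U-V$. Then $(w^r)^2\le6UV+3V^2$, and hence $w^r+V\le2.66\sqrt{UV}$. As in (4),
$$b\,|\dot u\cdot\mathrm je^{\mathrm j\psi^r}|=\frac{b\sigma^2}{\rho_o}|\cos\alpha|\le\frac{b\sigma^2(w^r+V)}{\rho_oU}<a(U-V).$$
By (20) and $v^r(0)=0$, the bound $|v^r|\le U-V$ persists. Therefore $(w^r)^2\ge2UV-V^2>0$. ∎

**Corollary 2.** *If $U\ge30V/b$, the infimum $\rho_{\min}$ of the feasible radii satisfies*
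$$\tfrac1{25}\min\{V,b\sqrt{UV}\}\le a\rho_{\min}\le\min\{c_NV,\,3b\sqrt{UV}\}.$$
*If $U\ge30V/b^2$, the set of feasible radii is exactly $(c_NV/a,\infty)$.*

*Proof.* Combine Theorems 1–3. ∎

**Remark 1.** For $U\ge30V/b^2$, the same threshold governs the whole target class in Case 1, so a steady drift is a worst case for the radius. By Corollary 1, radii between $c_NV/a$ and $V/a$ then require a varying rotation rate such as (21).

**Remark 2.** The designs serve to show sharpness. They use vessel labels, a common phase and three derivatives of the target motion. The value of $L$ depends on the bound on the target's acceleration.

## VI. Examples

*1) The speed hypothesis.* If $U\le V$, the team can translate with the target, so every radius is feasible. If $30V\le U\le V/(16b^2)$, Case 2 of Theorem 3 makes $a\rho_o=0.75V<c_NV$ feasible. This range is nonempty for $b\le0.045$. Thus the order $V/b^2$ in Theorem 2 cannot be lowered as $b\to0$. The constant $30$ has not been optimized.

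*2) Equal spacing is essential.* Let $U\ge30V$ and $x_o=Vt$. Let each reference travel around the moving circle with $|u|=U$, and launch the references at equal time intervals. Then $u\cdot\dot u=0$, so (19) and Lemma 4 apply at every radius. The angular gaps are at most $2h(U+V)/(U-V)<\pi$. Hence the target eventually lies in the convex hull of the vessels, and the weaker surrounding task of [1] has no radius limit here.

*3) The data of [1].* Take $a=0.091\,\mathrm s^{-1}$, $\rho_o=10$ m and $N=3$. Then $a\rho_o/c_N\approx1.10$ m/s, against $0.91$ m/s in Corollary 1. In the model, smooth targets with a speed bound below the first value can be equally surrounded at any prescribed $U$. A steady drift at or above that value cannot be, once $U\ge30V/b^2$. For the printed value $b=0.0175$, such $U$ is far beyond the physical range of that boat. For those data, Theorem 2 limits what can be proved from the model and does not predict an experiment.

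## VII. Conclusions

Lower bounds valid for all bounded controls have been obtained for equal surrounding of a steadily drifting target by vessels that do not go astern. When the vessels are at least $30/b^2$ times faster than the target, the feasible radii are exactly those above $c_NV/a$. When they are at least $30/b$ times faster, the infimal radius is known up to constant factors. The results rely on linear sway damping and on asymptotically exact spacing. The sharp radius at lower speed ratios, and the effect of nonlinear damping, remain open.

## References

[1] B. Liu, Z. Chen, H.-T. Zhang, X. Wang, T. Geng, H. Su, and J. Zhao, "Collective dynamics and control for multiple unmanned surface vessels," arXiv:1905.01215, 2019.

[2] F. Chen, W. Ren, and Y. Cao, "Surrounding control in cooperative agent networks," *Syst. Control Lett.*, vol. 59, pp. 704–712, 2010.

[3] B.-B. Hu, H.-T. Zhang, B. Liu, H. Meng, and G. Chen, "Distributed surrounding control of multiple unmanned surface vessels with varying interconnection topologies," *IEEE Trans. Control Syst. Technol.*, vol. 30, pp. 400–407, 2022.

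[4] X. Liu, L. Li, X. Zhou, T. Hu, and Q. Zhang, "Cooperative circumnavigation for multiple unmanned surface vehicles without external localization," arXiv:2606.04518, 2026.

[5] D. J. W. Belleter, M. Maghenem, C. Paliotta, and K. Y. Pettersen, "Observer based path following for underactuated marine vessels in the presence of ocean currents: A global approach," arXiv:1810.06974, 2018.

[6] J.-H. Li, "PCT-based trajectory tracking for underactuated marine vessels," arXiv:2604.04537, 2026.

[7] K. Y. Pettersen and M. Krstić, "Control of underactuated surface vessels—Part I: Stabilization in polar coordinates," arXiv:2611.28620, 2026.

[8] M. Krstić and K. Y. Pettersen, "Control of underactuated surface vessels—Part II: Underway docking," arXiv:2611.28622, 2026.

[9] E. Lefeber, K. Y. Pettersen, and H. Nijmeijer, "Tracking control of an underactuated ship," *IEEE Trans. Control Syst. Technol.*, vol. 11, pp. 52–61, 2003.

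[10] A. P. Morgan and K. S. Narendra, "On the uniform asymptotic stability of certain linear nonautonomous differential equations," *SIAM J. Control Optim.*, vol. 15, pp. 5–24, 1977.
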